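# THE EXACT ORDER OF SEMISMOOTHNESS OF EUCLIDEAN PROJECTION ONTO POWER CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euclidean projection onto the power cone $\{(x,z)\in\mathbb R^m_+\times\mathbb R^n:\nu(z)\le\prod_i x_i^{\alpha_i}\}$, for any $m\ge2$, any positive weights of sum one and any norm $\nu$. At each point $(x,0)$, the semismoothness remainder either vanishes locally or has an exact order, which we compute from the weights and the signs of $x$. At points with $z\ne0$, the orders up to one are those of the projection onto the epigraph of $\nu$. Suppose the latter projection is strongly semismooth, as it is for the Euclidean norm. Then the best order valid at all points is at most $1/(2m-3)$, with equality exactly for equal weights. Under the same assumption, a modified Newton method converges locally quadratically to regular solutions of complementarity problems over the cone, although the usual method can fail to.

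*Key words and phrases.* power cone; Euclidean projection; order of semismoothness; Newton method.

## 1. Introduction

Power cones are among the basic nonsymmetric cones of conic modelling, see [3, 12]. Let $m\ge2$, let $\alpha_1,\dots,\alpha_m>0$ have sum one, and let $\nu$ be a norm on $\mathbb R^n$, $n\ge 1$. Our subject is the cone

$$K=\{(x,z)\in\mathbb R^m_+\times\mathbb R^n:\ \nu(z)\le G(x)\},\qquad G(x)=\prod_{i=1}^m x_i^{\alpha_i}.$$

The usual power cone is the case where $\nu$ is the Euclidean norm. The projection $\Pi_K$ is always the Euclidean one.

The order of semismoothness of $\Pi_K$ governs the local speed of Newton methods built on it [14]. For $m=2$ and the Euclidean norm, Hien [10, Theorem 3.3] found the points at which $\Pi_K$ is strongly semismooth, that is, semismooth of order one. That theorem gives no order at the other points. Formulas for the projection and its derivative for general $m$ appear in [10, Appendix A] and in the journal version [11]. Our comparisons are with the text of [10].

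Locally Lipschitz semialgebraic maps have some positive order at each point [1]. This applies to the usual cone with rational weights, but does not identify the order. Chen, Ma and Sun [4] showed that projections onto slices of semidefinite cones can have arbitrarily small order. Lin, Lindstrom, Lourenço and Pong [12] obtained optimal error bounds for power cones; these concern distances to faces and not derivatives of $\Pi_K$. We know of no earlier determination of the order of $\Pi_K$.

Theorem 3.1 gives the exact order at the points with $z=0$, for all $m$, $\alpha$ and $\nu$. For orders up to one, it reduces all other points to the epigraph of $\nu$. In particular, it decides strong semismoothness at every point of every usual power cone. The order at $z=0$ does not depend on $\nu$, which need not be smooth or definable. When $m\ge3$, several coordinates of $x\neq0$ can vanish together, and then both the sum and the minimum of their weights enter the formula. Theorem 3.2 shows that these orders are attained by Newton sequences. It also restores quadratic convergence at regular solutions, provided the epigraph projection is strongly semismooth.

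Section 2 collects the tools, and Section 3 states and proves the theorems. Appendix A treats the root-determinant cone.

**1.1. Notations.** The Euclidean norm is $\|\cdot\|$, the dual norm of $\nu$ is $\nu_*$, and $e_i$ is the $i$-th unit vector of $\mathbb R^m$. Products, quotients, $\exp$, $\log$ and the positive part $[\cdot]_+$ act on vectors componentwise. For a locally Lipschitz map $F$, the Jacobian $\mathbf JF$ is defined on the set $D_F$ of differentiability points. The set of limits of Jacobians at $w$ is $\partial_BF(w)$, and its convex hull $\partial F(w)$ is the Clarke Jacobian [6, §2.6].

We write $f\lesssim g$ if $f\le Mg$ for a constant $M>0$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Constants may depend on the problem data and on the base point $\bar w$, but not on the variable point or the generalized Jacobian chosen there.

## 2. Preliminaries

### 2.1. Order of semismoothness

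**Definition 2.1.** Let $F$ be Lipschitz near $\bar w$. Put

$$R(w,V)=F(w)-F(\bar w)-V(w-\bar w),$$

$$\rho_F(\bar w,t)=\sup\{\|R(w,V)\|:\ \|w-\bar w\|<t,\ V\in\partial F(w)\}.$$

For $\beta>0$, the map $F$ is *semismooth of order* $\beta$ at $\bar w$ if $\rho_F(\bar w,t)\lesssim t^{1+\beta}$ for small $t$. It has *exact order* $\beta$ if $\rho_F(\bar w,t)\asymp t^{1+\beta}$ for small $t$. Order one is called *strong semismoothness*.

By continuity and convexity, the supremum is unchanged if we allow only $w\in D_F$ and $V=\mathbf JF(w)$. Thus order one agrees with [10, Definition 2.2]. A positive order implies directional differentiability at $\bar w$, since $\tau\mapsto(F(\bar w+\tau h)-F(\bar w))/\tau$ has derivative $O(\tau^{\beta-1})$ almost everywhere.

The next rules are standard, cf. [9, 13].

**Proposition 2.1.** *Let $0<\beta\le1$. Semismoothness of order $\beta$ holds for $C^2$ maps. At corresponding points, it is preserved by forming pairs, by composition, and by inverting a locally bi-Lipschitz homeomorphism between open sets.*

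*Proof.* The claims on $C^2$ maps and pairs are immediate. By the chain rule [6, §2.6], a remainder of $F_2\circ F_1$ is a convex combination of vectors $R_2(F_1(w),V_2)+V_2R_1(w,V_1)$. Here $R_i$ is the remainder of $F_i$, $V_1\in\partial F_1(w)$ and $V_2\in\partial F_2(F_1(w))$. This proves the rule for compositions.

If $F$ is bi-Lipschitz and $F^{-1}$ has derivative $U$ at $F(w)$, then $F$ has derivative $U^{-1}$ at $w$. The remainder of $F^{-1}$ is then $-UR(w,U^{-1})$, and $U$ is bounded. □

### 2.2. Power cone and its Euclidean projection

The weighted arithmetic–geometric mean inequality reads

$$\langle u,v\rangle\ge G(u)\,G(v/\alpha)\qquad(u,v\in\mathbb R^m_+),\tag{1}$$

with equality exactly when all $u_iv_i/\alpha_i$ coincide. Hence $\inf\{\langle u,v\rangle:G(u)=1\}=G(v/\alpha)$ for positive $v$, and by approximation from above for all $v\ge0$. So, as in the Euclidean case [3, 10], the dual cone is

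$$K^\sharp=\{(v,\eta)\in\mathbb R^m_+\times\mathbb R^n:\ \nu_*(\eta)\le G(v/\alpha)\}.$$

This is the power cone with the same weights and the norm $G(\alpha)\nu_*$. The polar cone is $K^o=-K^\sharp$. We also use the epigraph of $\nu$ and its polar,

$$C=\{(r,\zeta):\nu(\zeta)\le r\},\qquad C^o=\{(-s,\eta):\nu_*(\eta)\le s\}.$$

By Moreau's decomposition, $\Pi_K(w)$ and $\Pi_{K^o}(w)$ are the unique orthogonal elements of $K$ and $K^o$ with sum $w$. For $w=(x,z)$, define continuous functions of $w$ by

$$\Pi_K(w)=(u,\zeta),\quad \Pi_{K^o}(w)=(-v,\eta),\quad r=G(u),\quad s=G(v/\alpha),\quad\mu=rs.\tag{2}$$

Let $\Omega$ be the open set of points outside $K\cup K^o$ with $z\ne0$. For the Euclidean norm, the next statement is essentially a symmetric form of [10, Proposition A.2].

**Proposition 2.2.**

(i) *For every $w$, we have $\Pi_C(r-s,z)=(r,\zeta)$ and*

$$u-v=x,\qquad \zeta+\eta=z,\qquad u_iv_i=\alpha_i\mu,\qquad\langle\zeta,\eta\rangle=\mu.\tag{3}$$

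(ii) *If $z=0$, then $\Pi_K(w)=([x]_+,0)$. If $z\ne0$, then $r+s>0$.*

(iii) *If $w\in\Omega$, then $r,s,u_i,v_i$ are all positive, $\nu(\zeta)=r$ and $\nu_*(\eta)=s$.*

*Proof.* (i) Orthogonality and (1) give

$$rs\le\langle u,v\rangle=\langle\zeta,\eta\rangle\le\nu(\zeta)\nu_*(\eta)\le rs.$$

Equality holds throughout, which gives (3). The vectors $(r,\zeta)\in C$ and $(-s,\eta)\in C^o$ are orthogonal, so they form the Moreau decomposition of $(r-s,z)$.

(ii) The point $([x]_+,0)$ lies in $K$ and is nearest to $(x,0)$ in the larger set $\mathbb R^m_+\times\mathbb R^n$. If $r=s=0$, then $\zeta=\eta=0$, so $z=0$.

(iii) If $r>0=s$, then $u>0$, hence $v=0$ and $\eta=0$, and $w\in K$. Likewise $s>0=r$ forces $w\in K^o$. So $rs>0$, and the equalities in the proof of (i) give the rest. □

## 3. Order of semismoothness of Euclidean projection onto $K$

For $\bar x\in\mathbb R^m$, let $P$, $N$ and $Z$ be the sets of indices at which $\bar x_i$ is positive, negative and zero. Put

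$$a=\sum_{i\in P}\alpha_i,\qquad b=\sum_{i\in N}\alpha_i,\qquad c=\sum_{i\in Z}\alpha_i=1-a-b.$$

When $0<\max(a,b)<1$, define

$$\gamma=\gamma(\bar x)=\begin{cases}
1&\text{if }a=b,\\[1mm]
\dfrac{|a-b|}{\min(a,b)}&\text{if }a\ne b,\ Z=\emptyset,\\[3mm]
\dfrac{|a-b|}{2-2\max(a,b)-\min_{i\in Z}\alpha_i}&\text{if }a\ne b,\ Z\ne\emptyset.
\end{cases}\tag{4}$$

**Theorem 3.1.** *Let $\nu$ be any norm and let $\bar w=(\bar x,\bar z)$.*

(i) *If $\bar z=0$ and $0<\max(a,b)<1$, then $\Pi_K$ has exact order $\gamma(\bar x)$ at $\bar w$. Moreover, there are vectors $d,\ell$ such that*

$$\langle\ell,R(\bar w+\tau d,V)\rangle\asymp\tau^{1+\gamma}\quad\text{for all small }\tau>0\text{ and all }V\in\partial\Pi_K(\bar w+\tau d).\tag{5}$$

(ii) *If $\bar z=0$ and $\max(a,b)\in\{0,1\}$, then $\rho_{\Pi_K}(\bar w,t)=0$ for small $t$.*

(iii) *Let $\bar z\ne0$ and $0<\beta\le1$, and let $\bar r,\bar s$ be the values of $r,s$ at $\bar w$. Then $\Pi_K$ is semismooth of order $\beta$ at $\bar w$ if and only if $\Pi_C$ is so at $(\bar r-\bar s,\bar z)$.*

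Some consequences need the assumption

**(H)** $\Pi_C$ is strongly semismooth everywhere.

It holds for the Euclidean norm [5] and for the spectral and nuclear matrix norms [8]. It also holds for polyhedral norms, since $\Pi_C$ is then piecewise linear. Under (H), strong semismoothness of $\Pi_K$ fails exactly at the points in (i) with $\gamma<1$.

For $m=2$ and $\alpha=(p,q)$ with $p\ne q$, formula (4) gives $|p-q|/\min(p,q)$ when $\bar x_1\bar x_2<0$. It gives $p/q$ when $\bar x_1\ne0=\bar x_2$, and $q/p$ when $\bar x_1=0\ne\bar x_2$. Comparing these numbers with one recovers cases (A) and (B) of [10, Theorem 3.3].

The proof rests on two lemmas. In both, $\bar w=(\bar x,0)$ is as in (i), $w\in\Omega$, and $t=\|w-\bar w\|$ is small. We put

$$g_i=u_i+v_i,\qquad\varepsilon_i=\min(u_i,v_i),\qquad\theta=\sum_i\alpha_i\frac{u_i}{g_i},\qquad S=\sum_i\alpha_i\frac{\bar x_i}{g_i}.$$

Both projections in (2) are nonexpansive. So $u-[\bar x]_+$, $v-[-\bar x]_+$, $\zeta$ and $\eta$ have norm at most $t$. With Proposition 2.2, this gives $r,s\lesssim t$, $S=a-b+O(t)$, and

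$$u_i\asymp1,\ v_i\asymp\mu\ \ (i\in P);\qquad u_i\asymp\mu,\ v_i\asymp1\ \ (i\in N);\qquad \mu/t\lesssim u_i,v_i\le t\ \ (i\in Z).\tag{6}$$

Consequently

$$r=G(u)\asymp\mu^b\prod_{i\in Z}u_i^{\alpha_i}.\tag{7}$$

The first lemma explains why the norm does not affect the order.

**Lemma 3.1.** *Let $V\in\partial_B\Pi_K(w)$ and write $R(w,V)=(R_1,\dots,R_m,R_z)$. There are real numbers $A,B$ with $AB\ge0$ such that*

$$\theta A+(1-\theta)B=S,\tag{8}$$

$$R_i=\frac{(A-B)u_iv_i-\varepsilon_i|\bar x_i|}{g_i}\qquad(i=1,\dots,m),\tag{9}$$

$$\|R_z\|\asymp r|A|\asymp s|B|,\qquad\langle z,R_z\rangle=\mu(A+B).\tag{10}$$

*Proof.* First let $w\in D_{\Pi_K}$ and $V=\mathbf J\Pi_K(w)$. All functions in (2) are then differentiable at $w$. A dot denotes the derivative at $w$ in the direction $\bar w$. Positive homogeneity gives $Vw=\Pi_K(w)$, so

$$R(w,V)=V\bar w-\Pi_K(\bar w)=(\dot u-[\bar x]_+,\ \dot\zeta).\tag{11}$$

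Set $A=\dot r/r$ and $B=-\dot s/s$. Differentiating (3) gives $\dot u_i-\dot v_i=\bar x_i$ and $v_i\dot u_i+u_i\dot v_i=(A-B)u_iv_i$. Therefore

$$g_i\dot u_i=u_i\bar x_i+(A-B)u_iv_i.$$

This yields (9), because $\varepsilon_i=v_i$ on $P$ and $\varepsilon_i=u_i$ on $N$. It also yields

$$A=\sum_i\alpha_i\frac{\dot u_i}{u_i}=S+(A-B)(1-\theta),$$

which is (8).

Let primes denote values at $w+\tau\bar w$. Since $C$ and $C^o$ are polar,

$$sr'-\langle\eta,\zeta'\rangle\ge0,\qquad rs'-\langle\zeta,\eta'\rangle\ge0,\tag{12}$$

with equality at $\tau=0$. Hence $\langle\eta,\dot\zeta\rangle=s\dot r$ and $\langle\zeta,\dot\eta\rangle=r\dot s$. The $z$-component is constant along this line, so $\eta'-\eta=-(\zeta'-\zeta)$. Thus $\langle z,\dot\zeta\rangle=s\dot r-r\dot s=\mu(A+B)$.

By (3), the sum of the two expressions in (12) equals $-(r'-r)(s'-s)-\|\zeta'-\zeta\|^2$. Dividing by $\tau^2$ and letting $\tau\to0$, we obtain

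$$\|\dot\zeta\|^2\le-\dot r\dot s.$$

In particular $AB\ge0$. On the other hand, Proposition 2.2(iii) gives $|\dot r|\le\nu(\dot\zeta)$ and $|\dot s|\le\nu_*(\dot\zeta)$. These three inequalities imply $\|\dot\zeta\|\asymp|\dot r|\asymp|\dot s|$, with constants depending only on $\nu$. This proves (10).

For general $V\in\partial_B\Pi_K(w)$, take differentiability points tending to $w$ whose Jacobians tend to $V$. The corresponding $A,B$ are bounded, as $\log r$ and $\log s$ are locally Lipschitz on $\Omega$. All assertions pass to the limit along a subsequence. □

**Lemma 3.2.** *Let $a>b$ and $\gamma_0=(a-b)/(1-a)$. Then $\gamma\le\gamma_0$, $s\lesssim t^{1+\gamma_0}$, and $\varepsilon_i\lesssim t^{1+\gamma}$ for all $i$.*

*Proof.* If $Z=\emptyset$, then $\gamma=\gamma_0$. Otherwise $\gamma\le\gamma_0$ follows from $\min_{i\in Z}\alpha_i\le1-a$.

By (6) and (7), $r\gtrsim\mu^{b+c}t^{-c}=(rs)^{1-a}t^{-c}$. Hence $s^{1-a}\lesssim r^at^c\lesssim t^{1-b}$, which is the bound on $s$. For $i\notin Z$, we have $\varepsilon_i\asymp\mu\lesssim s$.

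For $j\in Z$, use $u_j\ge\varepsilon_j$ and $\mu\ge\varepsilon_j^2$, and bound the other factors of (7) by (6). Since $b+c-\alpha_j\ge0$,

$$t\gtrsim r\gtrsim\mu^{b}(\mu/t)^{c-\alpha_j}u_j^{\alpha_j}\ge\varepsilon_j^{\,2-2a-\alpha_j}\,t^{\alpha_j-c}.\tag{13}$$

Thus $\varepsilon_j\lesssim t^{\sigma_j}$, where

$$\sigma_j=\frac{1+c-\alpha_j}{2-2a-\alpha_j}=1+\frac{a-b}{2-2a-\alpha_j}\ge1+\gamma.\qquad\square$$

*Proof of Theorem 3.1.* (i) Moreau's decomposition can be written as

$$\Pi_K(w)=w+\Pi_{K^\sharp}(-w).\tag{14}$$

So the remainder of $\Pi_K$ at $(w,V)$, based at $\bar w$, equals that of $\Pi_{K^\sharp}$ at $(-w,I-V)$, based at $-\bar w$. The cone $K^\sharp$ has the same weights as $K$, and negation exchanges $a$ and $b$. We may therefore assume $a\ge b$. Then $P\ne\emptyset$, and no point near $\bar w$ lies in $K^o$.

At differentiability points $w\notin\Omega$ near $\bar w$, the remainder is zero. Indeed, the first equality in (11) still holds there. If $z=0$, Proposition 2.2(ii) gives $V\bar w=([\bar x]_+,0)$. If $w\in K$, then $N=\emptyset$ and $\bar w\in K$. In that case $w+\tau\bar w\in K$ for $\tau\ge0$, and $V\bar w=\bar w$.

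It remains to prove $\|R(w,V)\|\lesssim t^{1+\gamma}$ on $\Omega$, and to prove (5), which gives the matching lower bound on $\rho_{\Pi_K}$. By convexity, it suffices to treat $V\in\partial_B\Pi_K(w)$. We shall use

$$\theta\ge a/2,\qquad 1-\theta\ge\alpha_i/2\ \text{ whenever }x_i\le0,\qquad\theta|A|+(1-\theta)|B|=|S|.\tag{15}$$

The first two relations follow from $u_i-v_i=x_i$, and the third from (8) and $AB\ge0$. Fix a Euclidean unit vector $\kappa\in\mathbb R^n$.

*Case $a>b$, upper bound.* By (15), $|A|\lesssim1$. So (9) and (10) give

$$\|R(w,V)\|\lesssim(1+|B|)\,\bigl(s+\max_i\varepsilon_i\bigr).\tag{16}$$

If some $x_i\le0$, then $|B|\lesssim1$ by (15), and Lemma 3.2 gives the bound.

Suppose instead that $x>0$. Then $b=0$, and $\varepsilon_i=v_i<u_i$ for all $i$. Let $u_k$ be the smallest coordinate of $u$. We have

$$1-\theta\ge\frac{\alpha_kv_k}{2u_k}\gtrsim\frac{\mu}{u_k^2},$$

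so $|B|\lesssim u_k^2/\mu$. Also $\varepsilon_i\le\mu/u_k$, and $s=\mu/r\le\mu/u_k$ because $r=G(u)\ge u_k$. Hence $|B|(s+\max_i\varepsilon_i)\lesssim u_k$.

By (7), $t\gtrsim r\gtrsim u_k^c$. Thus $u_k\lesssim t^{1/c}=t^{1+\gamma_0}$. The bound again follows from (16) and Lemma 3.2.

*Case $a>b$, lower bound.* If $Z=\emptyset$, take $d=(0,\kappa)$, the direction used for $m=2$ in [10]. If $Z\neq\emptyset$, choose $j\in Z$ of least weight and take

$$d=\Bigl(-\sum_{i\in Z\setminus\{j\}}e_i,\ \kappa\Bigr).$$

Let $w=\bar w+\tau d$, so that $t\asymp\tau$. Here $x$ has a positive coordinate and a nonpositive one, and $z\ne0$. Hence $w\in\Omega$ and $\theta\asymp1-\theta\asymp1$.

Lemma 3.2 gives $s=o(\tau)$. Since $\zeta+\eta=\tau\kappa$, it follows that $r\asymp\tau$. As $S\to a-b>0$, equation (8) shows that $A,B\ge0$ and $A+B\asymp1$. By (10), $A\asymp(s/r)B$. Therefore $A\to0$ and $B\asymp1$.

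If $Z=\emptyset$, then (7) reads $\tau\asymp(\tau s)^b$. So $s\asymp\tau^{a/b}=\tau^{1+\gamma}$, and (10) gives

$$\langle\kappa,R_z\rangle=\mu(A+B)/\tau\asymp\tau^{1+\gamma}.$$

Thus (5) holds with $\ell=(0,\kappa)$.

If $Z\ne\emptyset$, then $u_j=v_j=\varepsilon_j\asymp\sqrt\mu$. For the other $i\in Z$, we have $v_i=u_i+\tau\asymp\tau$, so $u_i\asymp\mu/\tau$. Every inequality in (13) is therefore an equivalence, and $u_j\asymp\tau^{\sigma_j}=\tau^{1+\gamma}$. By (9),

$$-R_j=(B-A)u_j/2\asymp\tau^{1+\gamma}.$$

Thus (5) holds with $\ell=(-e_j,0)$.

*Case $a=b$.* Now $N\ne\emptyset$ and $S=O(t)$, so (15) gives $|A|+|B|\lesssim t$. By (6), (9) and (10), $\|R_z\|\lesssim t^2$ and $|R_i|\lesssim t\varepsilon_i+\mu\lesssim t^2$.

For the lower bound, take $d=(0,\kappa)$ and $w=\bar w+\tau d\in\Omega$. Then $u_i=v_i\asymp\sqrt\mu$ on $Z$, and (7) gives $r\asymp\mu^{b+c/2}=\sqrt{rs}$. So $r\asymp s$, and $\zeta+\eta=\tau\kappa$ gives $r\asymp s\asymp\tau$. For $k\in N$,

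$$-R_k=\frac{u_k}{g_k}\bigl(|\bar x_k|-(A-B)v_k\bigr)\asymp\mu\asymp\tau^2.$$

Thus (5) holds with $\ell=(-e_k,0)$.

(ii) If $\bar w=0$, the remainder vanishes by positive homogeneity. Otherwise $\bar w$ is interior to $K$ or to $K^o$, and $\Pi_K$ is linear near $\bar w$.

(iii) Let $\xi$ range over the hyperplane $\langle\alpha,\xi\rangle=0$, and let $y=(y_0,z)\in\mathbb R\times\mathbb R^n$ with $z\ne0$. Write $\Pi_C(y)=(r,\zeta)$ and $y-\Pi_C(y)=(-s,\eta)$. Define

$$\Psi(\xi,y)=\bigl(r\exp\xi-s\alpha\exp(-\xi),\ z\bigr).$$

The vectors $(r\exp\xi,\zeta)\in K$ and $(-s\alpha\exp(-\xi),\eta)\in K^o$ are orthogonal and have sum $\Psi(\xi,y)$. Hence

$$\Pi_K(\Psi(\xi,y))=(r\exp\xi,\ \zeta),\tag{17}$$

and the present $r,s,\zeta,\eta$ agree with (2) at $w=\Psi(\xi,y)$.

By Proposition 2.2, $\Psi$ is a bijection onto $\{w:z\ne0\}$. Its inverse is given by $y=(r-s,z)$ and

$$\xi=\log(u/r)\ \text{ if }r>0,\qquad\xi=\log(s\alpha/v)\ \text{ if }s>0.$$

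Near a point with $r>0$, the quantities $r=G(u)$, $s=\langle u,v\rangle/r$ and $\xi$ are smooth functions of $(u,v)$. Near a point with $s>0$, the same holds with $s=G(v/\alpha)$ and $r=\langle u,v\rangle/s$. So $\Psi^{-1}(w)$ is locally a smooth function of $(w,\Pi_K(w))$, while $\Psi(\xi,y)$ is a smooth function of $(\xi,y,\Pi_C(y))$. In particular, $\Psi$ is locally bi-Lipschitz.

Let $(\bar\xi,\bar y)=\Psi^{-1}(\bar w)$ and apply Proposition 2.1. If $\Pi_C$ has order $\beta$ at $\bar y$, then $\Psi$ and $\Pi_K\circ\Psi$ have order $\beta$ at $(\bar\xi,\bar y)$. Hence $\Pi_K=(\Pi_K\circ\Psi)\circ\Psi^{-1}$ has order $\beta$ at $\bar w$.

Conversely, if $\Pi_K$ has order $\beta$ at $\bar w$, then so do $\Psi^{-1}$, $\Psi$ and $y\mapsto\Pi_K(\Psi(\bar\xi,y))$ at the corresponding points. By (17), $\Pi_C$ is a linear image of the last map. □

Let $\gamma^*$ be the least of the finitely many values (4). Let $\delta$ be the least positive difference between two subset sums of the weights.

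**Corollary 3.1.** *Under* (H), *$\gamma^*$ is the largest $\beta$ such that $\Pi_K$ is semismooth of order $\beta$ at every point. Moreover:*

(i) *$\gamma^*\le1/(2m-3)$, with equality if and only if all weights are equal. Hence $\Pi_K$ is strongly semismooth everywhere if and only if $m=2$ and $\alpha=(\frac12,\frac12)$.*

(ii) *$\delta/2\le\gamma^*\le2\delta/(1-\delta)$.*

(iii) *If the $2^m$ subset sums are distinct, as they are for almost every $\alpha$, then $\gamma^*\le1/(2^{m-1}-1)$.*

*Proof.* (i) Order the weights increasingly. Since $1-\alpha_1\ge(m-1)\alpha_2$,

$$\gamma(e_1)=\frac{\alpha_1}{2-2\alpha_1-\alpha_2}\le\frac{\alpha_1}{(2m-3)\alpha_2}\le\frac1{2m-3}.$$

Equality throughout forces equal weights. Conversely, for equal weights, the numerators in (4) are at least $1/m$ and the denominators are at most $2-3/m$. This proves the claims on $\gamma^*$. As $\gamma^*\le1$, the claims on $\Pi_K$ follow from Theorem 3.1.

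(ii) The denominators in (4) are at most $2$, which gives the lower bound. For the upper bound, choose disjoint sets $P,N$ with $a-b=\delta$. Note that $\delta\le\alpha_1\le1/2$, so $a<1$. The denominator is then at least $1-a\ge(1-\delta)/2$.

(iii) The subset sums lie in $[0,1]$, so $\delta\le1/(2^m-1)$. Apply (ii). □

We turn to Newton's method. Let $f:\mathbb R^{m+n}\to\mathbb R^{m+n}$ have a locally Lipschitz derivative. For a closed convex cone $Q$, Robinson's normal map [15] is

$$F_Q(w)=f(\Pi_Q(w))+w-\Pi_Q(w).$$

The projections of the zeros of $F_K$ are the solutions of the complementarity problem $y\in K$, $f(y)\in K^\sharp$, $\langle y,f(y)\rangle=0$. For any choice of $V\in\partial\Pi_Q(w)$, put

$$W=\mathbf Jf(\Pi_Q(w))V+I-V,\qquad T_Q(w)=w-W^{-1}F_Q(w).$$

The Newton point $T_Q(w)$ is defined when $W$ is invertible. A zero $\bar w$ of $F_K$ is *regular* if all matrices $W$ with $Q=K$ and $w=\bar w$ are invertible.

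The usual iteration is $w\mapsto T_K(w)$. The *modified iteration* also uses the polyhedral cones

$$K_+=\mathbb R^m_+\times\mathbb R^n,\qquad K_-=\mathbb R^m_+\times\{0\}.$$

Among $T_K(w)$, $T_{K_+}(w)$ and $T_{K_-}(w)$, it keeps those that are defined and lie within $2\|T_K(w)-w\|$ of $w$. It then moves to one of them with least $\|F_K\|$.

**Theorem 3.2.**

(i) *Let $\bar w$ and $d$ be as in Theorem 3.1(i). There is a strongly monotone affine $f$ for which $\bar w$ is a regular zero of $F_K$ and the following holds. For every small $\tau>0$, each usual Newton sequence started at $w^0=\bar w+\tau d$ converges to $\bar w$ without reaching it, and*

$$\|w^{k+1}-\bar w\|\asymp\|w^k-\bar w\|^{1+\gamma}.$$

(ii) *Under* (H), *the modified iteration converges locally Q-quadratically to every regular zero of $F_K$.*

*Proof.* We use the standard error identity for semismooth Newton steps, cf. [14]. Let $F_Q(\bar w)=0$, let $R_Q$ be the remainder of $\Pi_Q$, and put $t=\|w-\bar w\|$. Taylor's formula for $f$ gives

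$$W(T_Q(w)-\bar w)=\bigl(I-\mathbf Jf(\Pi_Q(w))\bigr)R_Q(w,V)+O(t^2).\tag{18}$$

The last term is absent when $f$ is affine.

(i) Scale $\ell$ in (5) so that $\|\ell\|\|d\|=1/2$, and take

$$f(y)=y-\bar w-\langle\ell,y-\Pi_K(\bar w)\rangle d.$$

This map is strongly monotone, and $F_K(\bar w)=0$. Every $W=I-d\ell^TV$ is invertible because $\|V\|\le1$. By (18),

$$T_K(\bar w+\tau d)=\bar w+\tau^+d,\qquad\tau^+=\frac{\langle\ell,R(\bar w+\tau d,V)\rangle}{1-\langle\ell,Vd\rangle}.$$

The denominator lies in $[1/2,3/2]$. By (5), $\tau^+$ is positive and $\tau^+\asymp\tau^{1+\gamma}$. The claim follows by induction.

(ii) Let $\bar w$ be a regular zero. We first find $Q\in\{K,K_+,K_-\}$ such that $\Pi_Q$ is strongly semismooth at $\bar w$ and

$$\Pi_Q(\bar w)=\Pi_K(\bar w),\qquad\partial\Pi_Q(\bar w)\subset\partial\Pi_K(\bar w).\tag{19}$$

If $\Pi_K$ is strongly semismooth at $\bar w$, take $Q=K$. Otherwise $\bar w$ is as in Theorem 3.1(i), with $a\ne b$. Take $Q=K_+$ if $a>b$, and $Q=K_-$ if $a<b$. Then $\Pi_Q$ is piecewise linear, hence strongly semismooth, and

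$$\|\Pi_K(w)-\Pi_Q(w)\|\lesssim t^{1+\gamma}.\tag{20}$$

Indeed, for $a>b$ the difference is $(\varepsilon_1,\dots,\varepsilon_m,-\eta)$ on $\Omega$ and zero elsewhere near $\bar w$, so Lemma 3.2 applies. For $a<b$, use (14) and $\Pi_{K_-}(w)=w+\Pi_{K_+}(-w)$.

Let $V\in\partial_B\Pi_Q(\bar w)$. There is an open ball of vectors $h$ on which $\mathbf J\Pi_Q(\bar w+\tau h)=V$ for all small $\tau>0$. Let $\varphi$ be a smooth probability density supported in this ball. Integration by parts and (20) give

$$\int\varphi(h)\,\mathbf J\Pi_K(\bar w+\tau h)\,dh-V=-\frac1\tau\int(\Pi_K-\Pi_Q)(\bar w+\tau h)\,\nabla\varphi(h)^T\,dh=O(\tau^\gamma).$$

The map $\partial\Pi_K$ is upper semicontinuous with compact convex values. So the distance from the first integral to $\partial\Pi_K(\bar w)$ tends to zero. Hence $V\in\partial\Pi_K(\bar w)$, and (19) follows.

By (19), $F_Q(\bar w)=0$. By regularity, (19) and upper semicontinuity, the matrices $W$ for both $K$ and $Q$ have uniformly bounded inverses near $\bar w$. Equation (18) and Theorem 3.1 now give

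$$\|T_K(w)-\bar w\|=o(t),\qquad\|T_Q(w)-\bar w\|\lesssim t^2.$$

Both Newton points are at distance $(1+o(1))t$ from $w$. So $T_Q(w)$ is kept, and the chosen point $w^+$ lies within $4t$ of $\bar w$. Also, $F_K(w)=W(w-T_K(w))$ shows that $\|F_K(w)\|\asymp\|w-\bar w\|$ near $\bar w$. Therefore

$$\|w^+-\bar w\|\lesssim\|F_K(w^+)\|\le\|F_K(T_Q(w))\|\lesssim t^2.\qquad\square$$

## 4. Conclusion

Formula (4) gives the exact order of $\Pi_K$ at the points $(x,0)$ where the remainder is not locally zero, for every dimension, weight vector and norm. Under (H), and so for the usual power cone, all other points are strongly semismooth. The best order valid everywhere is then comparable to the least positive gap between subset sums of the weights. This loss of order does slow Newton's method on suitable strongly monotone problems. Under (H), two extra linear systems per step remove the loss at regular solutions.

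## References

[1] J. Bolte, A. Daniilidis, and A. Lewis. Tame functions are semismooth. *Math. Program.*, 117:5–19, 2009.

[2] D. Cederberg and S. Boyd. Projections onto spectral matrix cones. arXiv:2511.01089, 2025.

[3] P. R. Chares. *Cones and Interior-Point Algorithms for Structured Convex Optimization involving Powers and Exponentials*. PhD thesis, Université catholique de Louvain, 2009.

[4] R. Chen, J. Ma, and D. Sun. On the $p$-order semismoothness of the metric projection onto slices of the positive semidefinite cone. arXiv:2509.03977, 2025.

[5] X. D. Chen, D. Sun, and J. Sun. Complementarity functions and numerical experiments on some smoothing Newton methods for second-order-cone complementarity problems. *Comput. Optim. Appl.*, 25:39–56, 2003.

[6] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[7] C. Ding, D. Sun, J. Sun, and K.-C. Toh. Spectral operators of matrices: semismoothness and characterizations of the generalized Jacobian. *SIAM J. Optim.*, 30:630–659, 2020.

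[8] C. Ding, D. Sun, and K.-C. Toh. An introduction to a class of matrix cone programming. *Math. Program.*, 144:141–179, 2014.

[9] A. Fischer. Solution of monotone complementarity problems with locally Lipschitzian functions. *Math. Program.*, 76:513–532, 1997.

[10] L. T. K. Hien. Differential properties of Euclidean projection onto power cone. Preprint, Optimization Online, August 2014.

[11] L. T. K. Hien. Differential properties of Euclidean projection onto power cone. *Math. Meth. Oper. Res.*, 2015. doi:10.1007/s00186-015-0514-0.

[12] Y. Lin, S. B. Lindstrom, B. F. Lourenço, and T. K. Pong. Generalized power cones: optimal error bounds and automorphisms. *SIAM J. Optim.*, 34:1316–1340, 2024.

[13] F. Meng, D. Sun, and G. Zhao. Semismoothness of solutions to generalized equations and the Moreau–Yosida regularization. *Math. Program.*, 104:561–581, 2005.

[14] L. Qi and J. Sun. A nonsmooth version of Newton's method. *Math. Program.*, 58:353–367, 1993.

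[15] S. M. Robinson. Normal maps induced by linear transformations. *Math. Oper. Res.*, 17:691–714, 1992.

## Appendix A.

Give the symmetric $m\times m$ matrices the Frobenius inner product, and consider the root-determinant cone

$$\mathcal K=\{(X,z):\ X\succeq0,\ \nu(z)\le(\det X)^{1/m}\}.$$

Let $K$ have equal weights. The transfer of semismoothness from vectors to matrices is a general principle of Ding, Sun, Sun and Toh [7]. We include a direct proof of the case we need; the new conclusion is the value of the order.

**Proposition A.1.** *Let $0<\beta\le1$ and let $\bar X$ have eigenvalue vector $\bar x$. Then $\Pi_{\mathcal K}$ is semismooth of order $\beta$ at $(\bar X,\bar z)$ if and only if $\Pi_K$ is so at $\bar w=(\bar x,\bar z)$. Hence, under* (H) *and for $m\ge3$, the largest order that $\Pi_{\mathcal K}$ has at every point is $1/(2m-3)$.*

*Proof.* The projection $\Pi_{\mathcal K}$ commutes with orthogonal conjugation. Conjugation by diagonal sign matrices shows that it keeps diagonal matrices diagonal. This gives the known reduction (cf. [2])

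$$\Pi_{\mathcal K}(U\,\mathrm{Diag}(x)\,U^T,z)=(U\,\mathrm{Diag}(u)\,U^T,\zeta)\qquad(U\text{ orthogonal}),$$

with $(u,\zeta)=\Pi_K(x,z)$. We may assume $\bar X=\mathrm{Diag}(\bar x)$. Taking $U=I$ and using Proposition 2.1 proves the "only if" part.

For the converse, let $\mathcal Y$ be the space of symmetric matrices commuting with $\bar X$. Let $F$ be the restriction of $\Pi_{\mathcal K}$ to $\mathcal Y\times\mathbb R^n$. Each $Y\in\mathcal Y$ has the form $U\,\mathrm{Diag}(x)\,U^T$ with $U\bar XU^T=\bar X$. So on the line through $(\bar X,\bar z)$ and $(Y,z)$, the map $F$ is an isometric copy of $\Pi_K$ on the line through $\bar w$ and $w=(x,z)$.

If $F$ is differentiable at $(Y,z)$, then $\Pi_K$ has a derivative at $w$ in the direction $w-\bar w$. By the mean value theorem [6, §2.6] and upper semicontinuity, this derivative equals $V(w-\bar w)$ for some $V\in\partial\Pi_K(w)$. Hence $\rho_F\le\rho_{\Pi_K}$ at the two base points, and $F$ has order $\beta$.

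Finally, let $E$ range over the skew-symmetric matrices with $E_{ik}=0$ whenever $\bar x_i=\bar x_k$, and let $Y$ range over $\mathcal Y$. At $(0,\bar X)$, the map $(E,Y)\mapsto e^EYe^{-E}$ has the invertible derivative $(E,Y)\mapsto E\bar X-\bar XE+Y$. It therefore has a smooth local inverse $X\mapsto(E(X),Y(X))$. The point $\Pi_{\mathcal K}(X,z)$ is obtained from $F(Y(X),z)$ by conjugating the matrix part with $e^{E(X)}$. By Proposition 2.1, $\Pi_{\mathcal K}$ has order $\beta$. The last assertion follows from Corollary 3.1. □
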